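\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\ud}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[A speed limit for Kelvin-Voigt damping on networks]{An asymptotically sharp speed limit for Kelvin-Voigt damping on networks of strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast Kelvin-Voigt damping can stabilize a finite connected network of homogeneous strings with at least one clamped vertex. The damping coefficient is any bounded non-negative function. We compare the exponential decay rate $\omega$ of the semigroup with the fundamental frequency $\Omega$ of the undamped network. We prove that the supremum of $\omega/\Omega$ over all networks with $N$ edges, all material constants and all damping coefficients is $\frac{1}{2\pi}\log N+O(\log\log N)$. For a star whose edges are homogeneous and clamped at their outer ends, the ratio is bounded by an absolute constant, whatever the number of edges. On every network, some non-constant coefficient gives a faster decay than all the constant ones.
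\end{abstract}

\subjclass[2020]{35B40, 35R02, 47A56, 93D23}
\keywords{Network of strings, Kelvin-Voigt damping, optimal decay rate, Bethe equations}

\maketitle

\tableofcontents

\section{Introduction}

We consider a finite connected network made of $N\geq1$ edges. The $j$-th edge is a homogeneous string of length $\ell_j>0$, constant density $\rho_j>0$ and constant stiffness $a_j>0$. It carries a Kelvin-Voigt damping with coefficient $d_j\in L^\infty(0,\ell_j)$, $d_j\geq0$. At least one vertex is clamped. The displacement $u=(u_j)_{j=1,\dots,N}$ solves
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\rho_j\ddot u_j-a_j\left[u_j'+d_j(x)\dot u_j'\right]'=0&\text{in }(0,\ell_j)\times(0,+\infty),\ j=1,\dots,N,\\[2pt]
u=0&\text{at the clamped vertices},\\[2pt]
u\text{ is continuous},\quad\sum_j\pm a_j\left(u_j'+d_j\dot u_j'\right)=0&\text{at the other vertices},\\[2pt]
u(\cdot,0)=u^0,\quad\dot u(\cdot,0)=u^1.&
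\end{array}
\right.
\end{equation}
Dots and primes denote derivatives in $t$ and $x$. The sum runs over the ends of edges meeting at the vertex, with the sign $+$ at $x=0$ and $-$ at $x=\ell_j$. We regard $\rho$, $a$ and $d$ as functions on the network. The energy and its dissipation are
$$
E(t)=\frac12\int\left(\rho|\dot u|^2+a|u'|^2\right)\ud x,\qquad\frac{\ud}{\ud t}E(t)=-\int a\,d\,|\dot u'|^2\,\ud x,
$$
where the integrals are taken over the whole network.

Most of the work on this model asks which type of decay a given coefficient produces.

On an interval: When $d$ is bounded below by a positive constant, the semigroup is analytic and exponentially stable \cite{huang}. When $d$ is the characteristic function of a proper subinterval, exponential stability fails \cite{CLL}, and it is recovered for smooth coefficients \cite{LL}. If $d$ behaves like $x^\alpha$ at the interface, the decay is exponential for $\alpha\geq1$ and at least polynomial for $0<\alpha<1$ \cite{LZ,HLZ}. For $\alpha>1$, Renardy \cite{renardy} showed that the real parts of the eigenvalues are not even bounded below.

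On networks: Ammari, Liu and Shel \cite{ALS} obtained exponential or polynomial stability on trees, according to the behavior of a regular coefficient at the vertices. Hassine \cite{hassine} considered a star with one elastic edge and any number of damped edges, whose coefficients behave like $x^{\alpha_j}$, $0<\alpha_j<1$, at the center. He gave the polynomial order $\frac{2-\alpha}{1-\alpha}$ with $\alpha=\min\alpha_j$.

In higher dimension: Exponential stability holds under regularity and geometric assumptions, see Liu and Rao \cite{LR} and Burq and Sun \cite{BS}.

Our starting point is \cite{hassine}, where the decay improves without bound as $\alpha\to1$ and the number of edges plays no role. This raises two questions. How fast can the decay be if the coefficients are chosen in the best possible way? Does it help to have more edges?

For viscous damping of a single string the first question is classical. Cox and Zuazua \cite{CZ} identified the decay rate with the spectral abscissa. Freitas \cite{freitas} found that the best constant damping is not optimal, and Castro and Cox \cite{CC} proved that the rate can be made arbitrarily large. For finitely many oscillators with a free damping matrix, see Freitas and Lancaster \cite{FL}. Other design criteria for damped strings and viscoelastic networks are studied in \cite{TT,SFPK}.

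For Kelvin-Voigt damping, the known description of the essential spectrum (see \cite[Section 4]{JTW}) bounds the rate by $1/\|d\|_\infty$. This says little when $d$ is small. It is tempting to argue that a small $d$ cannot move the lowest eigenvalue far from the imaginary axis. Theorem \ref{T2} below shows that this is false on large networks. To our knowledge, no bound that is uniform in $d$ has been proved before, even for one string.

Let $H=L^2(\rho\,\ud x)$. Let $V$ be the space of continuous functions on the network which are $H^1$ on each edge and vanish at the clamped vertices, with $\langle u,v\rangle_V=\int a\,u'\,\overline v'\,\ud x$. Define $D:V\to V$ and $K:H\to V$ by
$$
\langle Du,v\rangle_V=\int a\,d\,u'\,\overline v'\,\ud x,\qquad\langle Kf,v\rangle_V=\int\rho\,f\,\overline v\,\ud x,\qquad\forall\,v\in V.
$$
In $\cH=V\times H$, system \eqref{sys} takes the form $\dot U=\cA U$, where
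$$
\cA(u,v)=\left(v,-K^{-1}(u+Dv)\right),\qquad\mathcal D(\cA)=\{(u,v)\in V\times V:\ u+Dv\in KH\}.
$$
The \emph{decay rate} and the \emph{fundamental frequency} are
$$
\omega(d)=\sup\Big\{\omega\geq0:\ \sup_{t\geq0}e^{\omega t}\|e^{t\cA}\|<\infty\Big\},\qquad\Omega=\min_{u\in V\setminus\{0\}}\frac{\|u\|_V}{\|u\|_H}.
$$
Their ratio does not depend on the unit of time. Our first result bounds it.

\begin{thm}\label{T1}
There is an absolute constant $C$ such that, for every network with $N$ edges as above and every bounded $d\geq0$, the ratio $R=\omega(d)/\Omega$ satisfies
$$
e^{2\pi R}\leq C\,N\,(1+R)^4.
$$
\end{thm}

The logarithmic growth in $N$ allowed by this bound does occur, with the same constant.

\begin{thm}\label{T2}
For every $n\geq1$ there are a network with $6n+1$ edges and a coefficient $d$ taking two positive values such that
$$
\omega(d)\geq\frac{\log n}{2\pi}\,\Omega.
$$
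The network is a star with $2n$ arms clamped at their outer ends, each arm being a chain of three or four edges. Consequently, the supremum $R_N$ of $\omega(d)/\Omega$ over all networks with $N$ edges, all $\ell_j,\rho_j,a_j>0$ and all bounded $d\geq0$ satisfies
$$
\frac{\log N}{2\pi}-C\leq R_N\leq\frac{\log N}{2\pi}+\frac{2}{\pi}\log\log N+C,\qquad\forall\,N\geq3,
$$
with an absolute constant $C$.
\end{thm}

The arms in Theorem \ref{T2} cannot be taken homogeneous. In the geometry of \cite{hassine}, adding edges gains at most a constant factor.

\begin{thm}\label{T3}
There is an absolute constant $C$ with the following property. Assume that the network is a star, that is, its $N$ homogeneous edges meet at $x=0$ and are clamped at $x=\ell_j$. Then for all $N$, all $\ell_j,\rho_j,a_j>0$ and every bounded $d\geq0$,
$$
\omega(d)\leq\frac{C}{\max_j\tau_j}\leq\frac{2C}{\pi}\,\Omega,\qquad\text{where }\tau_j=\ell_j\sqrt{\rho_j/a_j}.
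$$
\end{thm}

The last result shows that the best rate on such a star is comparable to $\Omega$. It is also the counterpart of \cite{freitas} for Kelvin-Voigt damping.

\begin{thm}\label{T4}
On every network as above, the largest decay rate given by a constant coefficient is $\Omega/\sqrt2$, whereas $\sup_d\omega(d)\geq\frac34\,\Omega$.
\end{thm}

\begin{rem}
Theorems \ref{T1} and \ref{T3} assume nothing on the regularity or the support of $d$. They apply to local and degenerate dampings, and show that the theorem of Castro and Cox has no Kelvin-Voigt analogue. The system of \cite{hassine} is the case of Theorem \ref{T3} where $\rho_j=a_j=1$ and $d$ vanishes on one edge. The proof of Theorem \ref{T1} also works in bounded domains of any dimension, see Remark \ref{domains}.
\end{rem}

\begin{rem}
The results concern the exponent in an estimate $\|e^{t\cA}\|\leq Me^{-\omega t}$. We claim no bound on $M$ for the networks of Theorem \ref{T2}, whose densities have a large contrast. The constant in Theorem \ref{T3} comes from a compactness argument and is not explicit. We do not compute $\sup_d\omega(d)$ exactly for an individual network.
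\end{rem}

Theorem \ref{T1} has a predecessor in linear algebra. For a matrix with real spectrum, the norm of the skew-Hermitian part exceeds that of the Hermitian part by at most a factor logarithmic in the dimension. See Kahan \cite{kahan}, and \cite{GK} for the related theorems of Matsaev. Our proof, for a quadratic pencil in infinite dimension, applies Harnack's inequality to a complex deformation of the damping.

For Theorem \ref{T2} we make all the eigenvalues of a system of masses and springs coincide, an idea that also appears in \cite{FL}. The condition that the masses be positive leads to equations of the form found by Bethe \cite{bethe} for the Heisenberg spin chain. We treat them with tools from that subject: a fixed point argument (compare \cite{griffiths}) and Hulth\'en's Fourier method \cite{hulthen}. For Theorem \ref{T3} we show that a very fast decay forces a logarithmic potential to be constant on a half-line, and we rule this out by M\"obius inversion.

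The plan is the following. Section \ref{S2} contains the well-posedness and the spectral facts that we need. Theorem \ref{T1} is proved in Section \ref{S3} and Theorem \ref{T2} in Section \ref{S4}. Sections \ref{S5} and \ref{S6} are devoted to Theorems \ref{T3} and \ref{T4}.

\section{Well-posedness}\label{S2}

From now on $K$ also denotes its restriction to $V$. This is a compact positive self-adjoint operator with $\|K\|=\Omega^{-2}$. Moreover $0\leq D\leq\|d\|_\infty$. We set
$$
L(\nu)=\nu^2+\nu D+K.
$$
Multiplying $\rho$ by $c^2$ and $d$ by $c$ divides both $\omega(d)$ and $\Omega$ by $c$. We refer to this as a change of the unit of time. The results of this section are standard.

\begin{prop}\label{wp}
The operator $\cA$ is invertible and generates a $C_0$-semigroup of contractions. For $\nu\neq0$, the number $1/\nu$ belongs to $\sigma(\cA)$ if and only if $L(\nu)$ is not invertible in $V$.
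\end{prop}

\begin{proof}
We have $\re\langle\cA(u,v),(u,v)\rangle_\cH=-\langle Dv,v\rangle_V\leq0$, and $\cA$ has the bounded inverse $\cA^{-1}(f,g)=(-Df-Kg,f)$. The Lumer-Phillips theorem gives the first assertion. The equation $(\nu-\cA^{-1})(f,g)=(p,q)$ is equivalent to $g=(f+q)/\nu$ and $L(\nu)f=\nu p-Kq$, which gives the second.
\end{proof}

We recall that $\sigma(\cA)\subset\{\re\lambda\leq-\omega(d)\}$, and that $\omega(0)=0$.

\begin{lem}\label{ess}
We have $\omega(d)\,\|d\|_\infty\leq1$.
\end{lem}

\begin{proof}
Assume that $\delta=\|d\|_\infty>0$ and let $0<\delta'<\delta$. Take a density point $x_0$ of $\{d>\delta'\}$ inside an edge, and a non-zero test function $\chi$. Let $u_r$ be the function $\chi((x-x_0)/r)$ normalized in $V$. As $r\to0$, we have $u_r\rightharpoonup0$ and $\liminf\langle Du_r,u_r\rangle_V\geq\delta'$. Hence $\delta$ is the top of the essential spectrum of $D$. Since $K$ is compact, $L(-\delta)=\delta(\delta-D)+K$ is not invertible. Thus $-1/\delta\in\sigma(\cA)$.
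\end{proof}

\begin{lem}\label{lower}
Assume that $0<\eps\leq d\leq1$ and that $\omega(d)<\omega_0\leq1$. Then there are $\nu\in\C$ and a unit vector $u\in V$ such that
$$
L(\nu)u=0,\qquad\re\frac1\nu>-\omega_0,\qquad|\nu|^2=\langle Ku,u\rangle_V,\qquad|\im\nu|\geq\frac{\sqrt\eps}{2}.
$$
\end{lem}

\begin{proof}
Since $K$ is compact and $D$ is invertible, the semigroup is analytic, see \cite[Theorem 4.1]{JTW}. Its decay rate is therefore given by its spectrum, and there is $1/\nu\in\sigma(\cA)$ with $\re(1/\nu)>-\omega_0$.

The operator $L(\nu)$ is coercive for $\nu>0$ and for $\nu<-1$, so $\nu$ is not real. Then $\nu^2+\nu D$ is invertible, and by the Fredholm alternative $L(\nu)u=0$ for a unit vector $u$. The real polynomial $X^2+\langle Du,u\rangle_VX+\langle Ku,u\rangle_V$ has the roots $\nu$ and $\overline\nu$. Hence $|\nu|^2=\langle Ku,u\rangle_V$, and $\alpha=-\re\nu$ lies in $[\eps/2,1/2]$. Finally $\re(1/\nu)>-1$ means $|\nu|^2>\alpha$, so that $|\im\nu|^2>\alpha(1-\alpha)\geq\eps/4$.
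\end{proof}

\section{Upper bound on the decay rate}\label{S3}

Theorem \ref{T1} follows from an abstract result.

\begin{prop}\label{abstract}
Let $D$ and $K$ be self-adjoint operators on a Hilbert space, with $0\leq D\leq1$, $K\geq0$ and $\tr K^p<\infty$ for some integer $p\geq1$. Assume that $\nu^2+\nu D+K$ is invertible for $|\nu|>1$, and that $R=\|K\|^{1/2}\geq1$. Then
$$
e^{2\pi R}\leq C_p\,R^2\,\tr K^p,
$$
where $C_p$ depends only on $p$.
\end{prop}

We use two classical facts. First, the regularized determinant $\det_p(1+T)$ is a holomorphic function of $T$ in the Schatten class of order $p$. It equals $1$ at $T=0$, it vanishes exactly when $1+T$ has a kernel, and $|\det_p(1+T)|\leq\exp(c_p\|T\|_p^p)$, see \cite[Chapter 9]{simon}. We take $c_p\geq2$. The second fact is Landau's lemma, combined with Jensen's formula.

\begin{lem}\cite[\S3.9, Lemma $\alpha$]{titchmarsh}\label{landau}
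Let $F$ be holomorphic near $\{|\lambda|\leq1/2\}$, with $F(0)=1$ and $|F|\leq e^M$ on this disc, where $M>1$. Let $\lambda_1,\dots,\lambda_m$ be its zeros in $\{|\lambda|\leq1/4\}$, repeated according to multiplicity. Then, with an absolute constant $C$, we have $m\leq CM$ and
$$
\left|\frac{F'(\lambda)}{F(\lambda)}-\sum_{i=1}^m\frac1{\lambda-\lambda_i}\right|\leq CM\qquad\text{for }|\lambda|\leq\frac18.
$$
\end{lem}

\begin{proof}[Proof of Proposition \ref{abstract}]
Since $\tr K^p\geq1$, we may assume that $R\geq4$. In this proof $C$ denotes absolute constants. We set
$$
M=c_p\tr K^p,\qquad\eps=\frac1R,\qquad t=\frac{2\pi}{1+\eps},\qquad\varphi(\nu)=\frac{\sin\left(t(\nu+\frac14)\right)}{\nu+\frac14}.
$$

\emph{Step 1. A holomorphic sum over the eigenvalues.} For $|\zeta|<1+\eps$ we define
$$
D_\zeta=\tfrac12+\zeta\left(D-\tfrac12\right),\qquad F(\lambda,\zeta)={\det}_p\left(1+\lambda^2(1+\lambda D_\zeta)^{-1}K\right).
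$$
We have $\|D_\zeta\|\leq3/2$, so $F$ is holomorphic for $|\lambda|<2/3$. For $|\lambda|\leq1/2$ we have $\|\lambda^2(1+\lambda D_\zeta)^{-1}\|\leq1$, and hence $|F|\leq e^M$. Since $F(0,\zeta)=1$, the function
$$
\Phi(\zeta)=-\Res_{\lambda=0}\left[\varphi(1/\lambda)\,\frac{\partial_\lambda F(\lambda,\zeta)}{F(\lambda,\zeta)}\right]
$$
is holomorphic for $|\zeta|<1+\eps$.

Fix $\zeta$, and let $\nu_1,\dots,\nu_m$ be the reciprocals of the zeros of $F(\cdot,\zeta)$ in $\{|\lambda|\leq1/4\}$. They are the points with $|\nu|\geq4$ at which $\nu^2+\nu D_\zeta+K$ has a kernel. Expanding the entire function $\varphi$ in a power series, we find
$$
-\Res_{\lambda=0}\frac{\varphi(1/\lambda)}{\lambda-1/\nu_i}=\varphi(\nu_i)-\varphi(0).
$$
The remainder in Lemma \ref{landau} is holomorphic for $|\lambda|<1/4$, and we compute its contribution on the circle $|\lambda|=1/8$. This gives
\begin{equation}\label{sumrule}
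\Big|\Phi(\zeta)-\sum_{i=1}^m\varphi(\nu_i)\Big|\leq CM,\qquad m\leq CM.
\end{equation}

\emph{Step 2. Each term has real part at least $-C$.} Let $\nu$ be one of the $\nu_i$. Testing the equation with a unit vector of the kernel, we get
$$
\nu^2+b\nu+\kappa=0,\qquad\text{with }\kappa\geq0\text{ and }\left|b-\tfrac12\right|\leq\tfrac{1+\eps}2.
$$
After division by $\nu$, the real part reads $(1+\kappa|\nu|^{-2})\re\nu=-\re b$. Hence $|\re\nu|\leq3/2$. Write $\nu+\frac14=\xi+i\eta$, so that $|\xi|\leq2$ and $|\eta|\geq3$. The imaginary part of the equation is $2\xi\eta=-\im\left((b-\frac12)\nu\right)$, whence
\begin{equation}\label{strip}
t|\xi|\leq\frac\pi2\,\frac{|\nu|}{|\eta|}\leq\frac\pi2+\frac\pi{\eta^2}.
\end{equation}
Since $\varphi(\overline\nu)=\overline{\varphi(\nu)}$, it suffices to estimate $\re\varphi$ under these constraints when $\eta>0$. We have
$$
\varphi(\nu)=\frac{e^{t\eta-it\xi}}{2(\eta-i\xi)}\left(1-e^{2it\xi-2t\eta}\right).
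$$
Using $x/2\leq\arctan x\leq x$ on $[0,1]$, together with $\pi\leq t\leq2\pi$ and \eqref{strip}, we obtain
$$
|\arg\varphi(\nu)|\leq t|\xi|-\arctan\frac{|\xi|}\eta+Ce^{-2\pi\eta}\leq\left(1-\frac1{4\pi\eta}\right)\left(\frac\pi2+\frac\pi{\eta^2}\right)+Ce^{-2\pi\eta}.
$$
This is less than $\pi/2$ as soon as $\eta$ exceeds an absolute constant. For the remaining values of $\eta$ we have $|\varphi(\nu)|\leq C$. In both cases $\re\varphi(\nu)\geq-C$.

\emph{Step 3. Harnack's inequality.} By Step 2 and \eqref{sumrule}, there is an absolute constant $C_1$ such that the harmonic function $h=\re\Phi+C_1M$ is positive for $|\zeta|<1+\eps$. At $\zeta=1$ there is no $\nu_i$ by assumption, so $h(1)\leq CM$. Harnack's inequality gives
$$
h(0)\leq\frac{2+\eps}\eps\,h(1)\leq CRM.
$$
At $\zeta=0$ we have $D_0=\frac12$, and $R^2$ is an eigenvalue of $K$. Hence one of the $\nu_i$ is $-\frac14+i\eta_1$, where $\eta_1=(R^2-\frac1{16})^{1/2}$. Using Step 2 for the other terms, we get
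$$
\frac{\sinh(t\eta_1)}{\eta_1}\leq h(0)+CM\leq CRM.
$$
Since $t\eta_1\geq2\pi R-C$ and $\eta_1\leq R$, it follows that $e^{2\pi R}\leq CR^2M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $V_0\subset V$ be the space of functions that vanish at all the vertices. Its codimension is the number of unclamped vertices, which is at most $N$. With $\tau_j=\ell_j\sqrt{\rho_j/a_j}$, the compression of $K$ to $V_0$ has the eigenvalues $\tau_j^2/(k\pi)^2$, where $1\leq j\leq N$ and $k\geq1$. In particular $\tau_j\leq\pi/\Omega$, and
$$
\tr K\leq\frac N{\Omega^2}+\sum_{j=1}^N\frac{\tau_j^2}6\leq\frac{3N}{\Omega^2}.
$$
Let $\omega=\omega(d)$, which is finite by Lemma \ref{ess}. We may assume that $R=\omega/\Omega\geq1$. By the same lemma $0\leq\omega D\leq1$. By Proposition \ref{wp}, the operator $\omega^2L(\nu/\omega)=\nu^2+\nu\,\omega D+\omega^2K$ is invertible for $|\nu|>1$. We apply Proposition \ref{abstract} to $\omega D$ and $\omega^2K$ with $p=1$, and find $e^{2\pi R}\leq CR^2\cdot3NR^2$.
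\end{proof}

\begin{rem}\label{domains}
Consider $\ddot u-\operatorname{div}(\nabla u+d\,\nabla\dot u)=0$ in a bounded open subset of $\R^n$, with the Dirichlet condition and a bounded $d\geq0$. Proposition \ref{wp} and Lemma \ref{ess} hold with the same proofs. Let $\Omega=\Omega_1\leq\Omega_2\leq\cdots$ be the undamped frequencies, and let $p>n/2$ be an integer. If $R=\omega(d)/\Omega\geq1$, Proposition \ref{abstract} gives
$$
e^{2\pi R}\leq C_p\,R^{2p+2}\sum_{k\geq1}(\Omega/\Omega_k)^{2p}.
$$
The series converges, so the decay rate is bounded independently of $d$.
\end{rem}

\section{Optimality of the upper bound}\label{S4}

The construction rests on the following partial fraction decomposition.

\begin{prop}\label{bethe}
For every $n\geq1$ there are $0<x_1<\dots<x_n$, positive numbers $\gamma_1,\dots,\gamma_n$ and $\beta\in\R$ such that
\begin{multline}\label{pf}
\frac{s^{4n+2}}{\prod_{k=1}^n\left((s-1)^2+x_k^2\right)\left((s+1)^2+x_k^2\right)}\\
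=s^2+\beta-\sum_{j=1}^n\gamma_j\left(\frac1{(s-1)^2+x_j^2}+\frac1{(s+1)^2+x_j^2}\right),
\end{multline}
and $x_n\geq\frac2\pi\log n$.
\end{prop}

\begin{proof}
\emph{Step 1. The Bethe equations.} Let $\vartheta(x,y)=\arctan\frac{x-y}2+\arctan\frac{x+y}2$. This function is odd and increasing in $x$, and it is less than $\pi$. Therefore
$$
(x_j)_{j=1,\dots,n}\longmapsto\left(\tan\frac{j\pi+\sum_{k=1}^n\vartheta(x_j,x_k)}{4n+2}\right)_{j=1,\dots,n}
$$
maps the compact convex set $\{0\leq x_1\leq\dots\leq x_n\leq\tan\frac{n\pi}{2n+1}\}$ continuously into itself. The points of its range have positive and strictly increasing coordinates. By Brouwer's theorem there are $0<x_1<\dots<x_n$ such that
\begin{equation}\label{betheeq}
Z(x_j)=j\pi\quad\text{for }j=1,\dots,n,\qquad\text{where }Z(x)=(4n+2)\arctan x-\sum_{k=1}^n\vartheta(x,x_k).
\end{equation}

\emph{Step 2. The signs.} Let $\mathcal G(s)$ be the left hand side of \eqref{pf}. For real $x$, the number $(2+ix)^2+x_k^2=(2+i(x-x_k))(2+i(x+x_k))$ has argument $\vartheta(x,x_k)$. Hence
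\begin{equation}\label{phase}
\mathcal G(1+ix)=\frac{r(x)\,e^{iZ(x)}}{\prod_{k}(x_k^2-x^2)},
\end{equation}
with $r$ continuous and positive. By \eqref{betheeq}, the value of $\left((s-1)^2+x_j^2\right)\mathcal G(s)$ at $s=1+ix_j$ is
$$
\frac{(-1)^j\,r(x_j)}{\prod_{k\neq j}(x_k^2-x_j^2)}<0.
$$
We call it $-\gamma_j$. The function $\mathcal G$ is even, has real coefficients and simple poles, and behaves like $s^2$ at infinity. This gives \eqref{pf}.

\emph{Step 3. The counting function.} By \eqref{pf}, we have $\im\mathcal G(1+ix)>0$ for every $x>0$ other than the $x_j$. Set $x_0=0$ and $x_{n+1}=+\infty$. By \eqref{phase}, $(-1)^j\sin Z>0$ on $(x_j,x_{j+1})$ for $j=0,\dots,n$. As $Z(x_j)=j\pi$, it follows that $j\pi<Z<(j+1)\pi$ on this interval.

Let $\mathcal N$ be the odd function equal to $j$ on $(x_j,x_{j+1})$, and put $Y=Z-\pi\mathcal N$. Then $Y$ is odd, $|Y|\leq\pi$, and $Y'$ is a finite measure.

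\emph{Step 4. The largest root.} Let $P_y(x)=\frac y{\pi(x^2+y^2)}$, whose Fourier transform is $e^{-y|\xi|}$. From \eqref{betheeq} we have $Z'=(4n+2)\pi P_1-\pi P_2*\mathcal N'$, that is,
$$
Z'+P_2*Z'=(4n+2)\pi P_1+P_2*Y'.
$$
The Fourier transform of $\frac1{4\cosh(\pi x/2)}$ is $\frac1{2\cosh\xi}$. Solving for $Z'$, we get
$$
Z'=\frac{(4n+2)\pi}{4\cosh(\pi x/2)}+W*Y',\qquad\text{where }\widehat W(\xi)=\frac1{1+e^{2|\xi|}}.
$$
The even function $\widehat W$ is convex on $(0,\infty)$ and decreases to zero there. By P\'olya's criterion $W\geq0$ and $\int W=\frac12$. Since $Z$ and $W*Y$ are odd, integration gives
$$
Z(x)=(4n+2)\left(\frac\pi4-\arctan e^{-\pi x/2}\right)+(W*Y)(x),\qquad|W*Y|\leq\frac\pi2.
$$
At $x=x_n$ the left hand side is $n\pi$. Hence $(4n+2)\arctan e^{-\pi x_n/2}\leq\pi$, and so $e^{-\pi x_n/2}\leq\tan\frac\pi{4n+2}\leq\frac1n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
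\emph{Step 1. Change of variable.} For $\eps\in(0,1)$ we set $c=\frac{1+\eps}4$ and $h=\frac{1-\eps}4$. We fix $\eps$ so small that
\begin{equation}\label{choice}
h^2x_n^2+\frac14>\frac{x_n^2}{16}.
\end{equation}
Let $e$ run over the $2n$ pairs $(j,\delta)$ with $1\leq j\leq n$ and $\delta\in\{\eps,1\}$. For such a pair we write
$$
d_e=\delta,\qquad q_e(\nu)=\nu^2+\delta\nu,\qquad\kappa_e=h^2x_j^2+\frac{\delta^2}4,\qquad b_e=\frac{h^4\gamma_j}{\kappa_e}>0.
$$
If $\nu+c=hs$, then $q_e+\kappa_e$ equals $h^2((s-1)^2+x_j^2)$ for $\delta=\eps$, and $h^2((s+1)^2+x_j^2)$ for $\delta=1$. In particular, no two of these polynomials have a common root. Moreover $(\nu+c)^2=c^2+\frac1{2n}\sum_eq_e$. Multiplying \eqref{pf} by $h^2$, we obtain
\begin{equation}\label{G}
G(\nu):=\frac{(\nu+c)^{4n+2}}{\prod_e(q_e+\kappa_e)}=m_0+\sum_e\left(\frac{q_e}{2n}+\frac{b_e\,q_e}{q_e+\kappa_e}\right)
\end{equation}
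for some constant $m_0$. Since $q_e(0)=0$, we have $m_0=G(0)>0$.

\emph{Step 2. A star with point masses.} Take a star with $2n$ arms indexed by $e$ and clamped at their outer ends. Each arm has length $\ell=2n$, stiffness $1$ and constant damping coefficient $d_e$. This determines $V$ and $D$. Define $\theta_e\in(0,1)$ and $m_e>0$ by
$$
\frac{\kappa_e(1-\theta_e)}{\theta_e\ell}=b_e,\qquad m_e=\frac{\kappa_e}{\theta_e(1-\theta_e)\ell}.
$$
For $u\in V$, let $u_0$ be its value at the center, and let $u_e$ be its value on the arm $e$ at distance $\theta_e\ell$ from the center. We place the masses $m_0$ and $m_e$ at these points, that is, we define $K_0$ by
$$
\langle K_0u,v\rangle_V=m_0u_0\overline v_0+\sum_em_eu_e\overline v_e.
$$

We claim that $L_0(\nu)=\nu^2+\nu D+K_0$ is invertible for every non-real $\nu$. By the Fredholm alternative, it suffices to show that $L_0(\nu)u=0$ implies $u=0$. Since $q_e\neq0$, such a function $u$ is affine on both sides of each mass, and
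$$
(q_e+\kappa_e)u_e=(1-\theta_e)q_eu_0,\qquad m_0u_0+\sum_eq_e\frac{u_0-u_e}{\theta_e\ell}=0.
$$
Suppose first that no $q_e+\kappa_e$ vanishes. Eliminating the $u_e$ and using \eqref{G}, we get $G(\nu)u_0=0$. The only zero of $G$ is real, so $u_0=0$ and $u=0$. Suppose next that $q_e+\kappa_e=0$ for some arm $e$, which is then unique. The equation of this arm gives $u_0=0$. Those of the other arms give $u_{e'}=0$ for $e'\neq e$, and the equation at the center gives $u_e=0$. This proves the claim.

Consider the piecewise affine function equal to $1$ at the mass of the arm $e$, and to $0$ at the center and at all the other masses. It shows that $\|K_0\|\geq\kappa_e$. Taking $e=(n,1)$ and using \eqref{choice}, we find $\|K_0\|>x_n^2/16$.

\emph{Step 3. Spreading the masses.} For small $\eta>0$ we give the star the density $\eta$, except on $2n+1$ intervals of length $\eta$. On the interval centered at the mass $m_e$ the density is $m_e/\eta$. On the initial interval of one arm it is $m_0/\eta$. This is a network with $6n+1$ homogeneous edges, with the same $V$ and $D$. The unit ball of $V$ is bounded and equicontinuous, so the corresponding operators $K_\eta$ converge to $K_0$ in norm.

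By Step 2, $L_0(\nu)^{-1}$ is bounded on the compact set $\{|\nu|^2\leq\|K_0\|+1,\ |\im\nu|\geq\sqrt\eps/2\}$. For small $\eta$, the operator $\nu^2+\nu D+K_\eta$ is therefore invertible on this set. Lemma \ref{lower} with $\omega_0=1$ then shows that $\omega(d)\geq1$. For small $\eta$ we also have
$$
\frac1\Omega=\|K_\eta\|^{1/2}>\frac{x_n}4\geq\frac{\log n}{2\pi}.
$$
This proves the first assertion of the theorem.

Subdividing an edge does not change the system, so $R_N$ is non-decreasing in $N$, and its lower bound follows. Theorem \ref{T1} gives first $R_N\leq C\log N$ for $N\geq3$, and then $2\pi R_N\leq\log N+4\log\log N+C$.
\end{proof}

\section{Star-shaped networks}\label{S5}

In this section we prove Theorem \ref{T3}. On an edge clamped at $x=\ell_j$ we have $\int\rho_j|u_j|^2\leq(2\tau_j/\pi)^2\int a_j|u_j'|^2$. Hence $\Omega\geq\pi/(2\max_j\tau_j)$, which is the second inequality of the theorem.

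For the first one we need a quantitative form of a classical lemma, compare \cite[Lemma 8.5]{osserman}.

\begin{lem}\label{arc}
Let $g$ be holomorphic near $\{|z|\leq X\}$, and let $|z_0|<X$ with $g(z_0)\neq0$. Then this disc contains a simple smooth arc $\Gamma$ that joins $z_0$ to the circle $|z|=X$, avoids the zeros of $g$, and satisfies
$$
\int_\Gamma\frac{|\ud z|}{|g(z)|}\leq\frac X{|g(z_0)|}.
$$
\end{lem}

\begin{proof}
Let $\{|w|<r\}$ be the largest disc on which the problem $\psi'=g(\psi)$, $\psi(0)=z_0$ has a holomorphic solution with $|\psi|<X$. Cauchy's estimate gives $r\leq X/|g(z_0)|$. Since $\psi'$ is bounded, $\psi$ extends continuously to the closed disc. There is $w_0$ with $|w_0|=r$ and $|\psi(w_0)|=X$, for otherwise the local existence theorem would extend $\psi$ to a larger disc.

The arc $t\mapsto\psi(tw_0)$, $0\leq t\leq1$, is a non-constant orbit of $\dot z=w_0g(z)$, so it avoids the zeros of $g$. If it were not simple it would be periodic, and it would reach the circle before $t=1$. Along this arc the integral equals $r$.
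\end{proof}

Suppose that Theorem \ref{T3} is false. After a change of the unit of time, there is a sequence of damped stars with $\max_j\tau_j=\pi$ whose decay rates $\omega_n$ tend to infinity. By Lemma \ref{ess}, $\|d\|_\infty\leq1/\omega_n\to0$. We omit the index $n$ from the data of the edges.

\medskip
\emph{Step 1. The characteristic function.} For $|z|<\omega_n$, let $(u,T)$ solve
$$
u'(y)=\frac{T(y)}{1+iz\,d_j(\ell_jy)},\qquad T'(y)=-\tau_j^2z^2u(y)\quad\text{on }(0,1),\qquad u(1)=0,\quad T(1)=-1.
$$
This is the eigenvalue equation for $\lambda=iz$ on the $j$-th edge, rescaled to length one. Put $A_j(z)=zu(0)$ and $B_j(z)=-T(0)$. Let $s_\tau(z)=\sin(\tau z)/\tau$, with $s_0(z)=z$. By Gronwall's inequality,
\begin{equation}\label{pert}
A_j=s_{\tau_j}+o(1),\qquad B_j=s_{\tau_j}'+o(1)\qquad\text{as }n\to\infty,
\end{equation}
uniformly in $j$ and on compact subsets of $\C$. We define
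$$
f_n(z)=\sum_jp_j\frac{B_j(z)}{A_j(z)},\qquad p_j=\frac{a_j/\ell_j}{\sum_ka_k/\ell_k}.
$$
Note that $f_n(-\overline z)=-\overline{f_n(z)}$.

The functions $s_\tau$, $0\leq\tau\leq\pi$, form a compact family of entire functions whose zeros are real and simple. Fix $X>2$. By \eqref{pert} and Hurwitz's theorem, the following holds for large $n$, uniformly in $j$. The function $B_j/A_j$ has a bounded number of poles in $\{|z|\leq X+1\}$. They are simple, they lie at distance $o(1)$ from $\R$, and their residues are $1+o(1)$. After subtraction of these principal parts, $B_j/A_j$ is uniformly bounded on $\{|z|\leq X\}$.

In particular the poles cannot cancel in the sum $f_n$. Thus $f_n$ has a pole at $0$, and a pole at $1+o(1)$ which comes from an edge with $\tau_j=\pi$. Moreover
\begin{equation}\label{res}
\sum_{|z|\leq X}\Big|\im\Res_zf_n\Big|=o(1),\qquad\|f_n\|_{L^{3/2}(|z|\leq X)}=O(1).
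\end{equation}
If $f_n(z)=0$ with $|z|\leq X$, then $z\neq0$ and no $A_j(z)$ vanishes. The solutions on the edges, normalized to be $1$ at the center, then form an eigenfunction with eigenvalue $iz$. This is impossible when $\omega_n>X$. Hence $g_n=1/f_n$ is holomorphic on any fixed disc for large $n$.

Along a subsequence, $\sum_jp_j\delta_{\tau_j}$ converges weakly to a probability measure $P$ on $[0,\pi]$. Then, locally uniformly in $\C\setminus\R$,
$$
f_n(z)\longrightarrow f(z)=\int\frac{s_\tau'(z)}{s_\tau(z)}\,\ud P(\tau).
$$
The imaginary parts of $f(z)$ and $z$ have strictly opposite signs, so $f$ has no zero in $\C\setminus\R$.

\medskip
\emph{Step 2. The sequence $g_n$ is not locally bounded.} Otherwise a subsequence would converge to an entire function $g$, equal to $1/f$ outside $\R$. This function maps the upper and lower half-planes into themselves, so it is real and strictly increasing on $\R$. But the two poles found in Step 1 give $g(0)=g(1)=0$, a contradiction.

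After a further extraction, there are thus points $z_n\to z_*$ with $|g_n(z_n)|\to\infty$. The point $z_*$ is necessarily real. We set $b=|z_*|$.

\medskip
\emph{Step 3. The limiting potential is constant on $(b,\infty)$.} For $\im z\geq0$ let
$$
U(z)=\int\log|s_\tau(z)|\,\ud P(\tau),
$$
so that $\partial_xU=\re f$ in the upper half-plane. For $y>0$, the Poisson formula for $\log|1-e^{2i\tau z}|$ gives
\begin{equation}\label{poisson}
\frac1\pi\int_\R\frac{y\log|s_\tau(x)|}{x^2+y^2}\,\ud x=\log\frac{1-e^{-2\tau y}}{2\tau},
\end{equation}
where the right hand side means $\log y$ if $\tau=0$. Since $|s_\tau(x)|\leq|x|$, it follows that the functions $\log|s_\tau|$, $0\leq\tau\leq\pi$, are bounded in $L^1\left(\ud x/(1+x^2)\right)$. Hence $U$ belongs to this space. Also $|s_\tau(x+i\eta)|$ increases with $\eta\geq0$, so $U(\cdot+i\eta)\to U$ in $L^1_{\rm loc}(\R)$ as $\eta\to0^+$.

Fix a compact interval $I\subset(b,\infty)$, a number $X>\max I+2$, and $\eta\in(0,1)$. Lemma \ref{arc} provides arcs $\Gamma_n$ from $z_n$ to the circle $|z|=X$ such that
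$$
\int_{\Gamma_n}|f_n|\,|\ud z|\longrightarrow0.
$$
For large $n$, the functions $|f_n|$ have a common positive lower bound on $\{|z|\leq X,\ |\im z|\geq\eta/2\}$. Hence $\Gamma_n\subset\{|\im z|<\eta\}$ for large $n$. Replacing $\Gamma_n$ by its image under $z\mapsto-\overline z$ if necessary, we may assume that it starts to the left of $I$ and ends to the right of $I$.

Let $x_1<x_2$ be points of $I$ which are not real parts of poles of $f_n$. A subarc of $\Gamma_n$ joins the two vertical sides of the rectangle $[x_1,x_2]\times[-\eta,\eta]$ through its interior. With the top side and two vertical segments, it forms a Jordan curve. We apply the residue theorem to $f_n$ on this curve and take real parts. By \eqref{res},
$$
\left|\re\int_{x_1}^{x_2}f_n(x+i\eta)\,\ud x\right|\leq\sum_{k=1}^2\int_{-\eta}^\eta|f_n(x_k+iy)|\,\ud y+o(1),
$$
uniformly in $x_1$ and $x_2$. We integrate in $x_1$ and $x_2$, use H\"older's inequality and \eqref{res}, and let $n\to\infty$. This gives
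$$
\int_I\int_I|U(x_2+i\eta)-U(x_1+i\eta)|\,\ud x_1\,\ud x_2\leq C\eta^{1/3},
$$
with $C$ independent of $\eta$. Letting $\eta\to0$, we see that $U$ is constant almost everywhere on $I$. As $I$ is arbitrary and $U$ is even, there is $c_0\in\R$ such that $v=U-c_0$ is an integrable function on $\R$ with compact support.

\medskip
\emph{Step 4. The contradiction.} Integrating \eqref{poisson} with respect to $P$, we get
$$
\int\log\frac{1-e^{-2\tau y}}{2\tau}\,\ud P(\tau)=c_0+\frac1\pi\int_\R\frac{y\,v(x)}{x^2+y^2}\,\ud x.
$$
As $y\to\infty$, monotone convergence gives $\int\log\frac1{2\tau}\,\ud P=c_0$. In particular $P(\{0\})=0$. We subtract this identity, expand the logarithm, and use $\frac y{x^2+y^2}=2\int_0^\infty e^{-2ty}\cos(2tx)\,\ud t$. For every $y>0$ we obtain
$$
\sum_{k\geq1}\frac1k\int e^{-2k\tau y}\,\ud P(\tau)=\int_0^\infty e^{-2ty}\Lambda(t)\,\ud t,\qquad\Lambda(t)=-\frac2\pi\int_\R v(x)\cos(2tx)\,\ud x.
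$$
The function $\Lambda$ is entire, and it is bounded on $\R$.

Let $P^{(k)}$ be the image of $P$ under $\tau\mapsto k\tau$. By uniqueness of the Laplace transform, $\sum_kP^{(k)}/k=\Lambda(t)\,\ud t$ on $(0,\infty)$. All the terms are positive measures, so $P$ has a bounded density $w$, and
$$
\Lambda(t)=\sum_{k\geq1}\frac{w(t/k)}{k^2}\qquad\text{for a.e. }t>0.
$$
Let $\mu$ be the M\"obius function. Since $w$ is bounded, the double series in the inversion formula converges absolutely, and
$$
w(t)=\sum_{k\geq1}\frac{\mu(k)}{k^2}\,\Lambda(t/k)\qquad\text{for a.e. }t>0.
$$
The right hand side is an entire function. It vanishes for $t>\pi$, because $P$ is supported in $[0,\pi]$. Hence $w=0$, which is impossible for a probability density. This proves Theorem \ref{T3}.\qed

\section{Non-optimality of constant damping}\label{S6}

We finally prove Theorem \ref{T4}. If $d>0$ is constant, the semigroup is analytic. By Proposition \ref{wp}, $\sigma(\cA)$ consists of the solutions of $\kappa\lambda^2+d\lambda+1=0$ with $\kappa\in\sigma(K)\subset[0,\Omega^{-2}]$. The real ones are at most $-1/d$, and the others have real part $-d/(2\kappa)$. The values $\kappa=0$ and $\kappa=\Omega^{-2}$ show that $\omega(d)\leq\min\{1/d,\,d\,\Omega^2/2\}$, so equality holds. The maximum over $d$ is $\Omega/\sqrt2$.

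Now fix $\eps\in(0,1)$, and choose the unit of time so that $\Omega^{-1}=\frac34(1-\eps)$. On each edge let $d^{(m)}$ be periodic with period $1/m$, equal to $1$ on five sixths of each period and to $\eps$ on the rest. We claim that for large $m$,
\begin{equation}\label{threequarters}
\omega(d^{(m)})\geq\frac1{1+6\eps}=\frac34\cdot\frac{1-\eps}{1+6\eps}\,\Omega.
\end{equation}
Since $\eps$ is arbitrary, this will prove the theorem.

Suppose that \eqref{threequarters} fails along a subsequence, and take $\nu_m$ and $u_m$ from Lemma \ref{lower}. We may assume that $\nu_m\to\nu\notin\R$ and that $u_m\rightharpoonup u$ in $V$. Then $\langle Ku,u\rangle_V=|\nu|^2$, so $u\neq0$, and
\begin{equation}\label{slow}
\re\frac1\nu\geq-\frac1{1+6\eps}.
\end{equation}
The functions $T_m=(\nu_m+d^{(m)})u_m'$ satisfy
$$
\nu_m\int a\,T_m\overline v'\,\ud x+\int\rho\,u_m\overline v\,\ud x=0,\qquad\forall\,v\in V.
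$$
They are therefore bounded in $H^1$ on each edge, and we may assume that they converge uniformly to some $T$. It follows that $u'=JT$, where
$$
J=\frac5{6(\nu+1)}+\frac1{6(\nu+\eps)}
$$
is the weak limit of $(\nu_m+d^{(m)})^{-1}$. Passing to the limit we get $\nu u+JKu=0$. Thus $\nu+\kappa J=0$ for an eigenvalue $\kappa$ of $K$, and $0<\kappa\leq\frac9{16}(1-\eps)^2$.

Put $\alpha=-\re\nu$, $r=|\nu|^2$ and $w=\frac{5\kappa}{6|\nu+1|^2}$. The imaginary and real parts of $\nu+\kappa J=0$ give
$$
\frac\kappa{6|\nu+\eps|^2}=1-w,\qquad2\alpha=w+\eps(1-w).
$$
Hence $0<w<1$, $|\nu+1|^2=r+(1-\eps)(1-w)$ and $|\nu+\eps|^2=r-\eps(1-\eps)w$. We insert these values in the identities
$$
w|\nu+1|^2=5(1-w)|\nu+\eps|^2,\qquad\kappa=w|\nu+1|^2+(1-w)|\nu+\eps|^2,
$$
and find
$$
(5-6w)\,r=(1-\eps)(1+5\eps)\,w(1-w),\qquad\kappa=r+(1-\eps)^2w(1-w).
$$
Thus $w<5/6$ and $\kappa\geq(1-\eps)^2\chi(w)$, where $\chi(w)=6w(1-w)^2/(5-6w)$. On $(0,5/6)$ the derivative of $\chi$ has the sign of $12w^2-15w+5$, which is positive. Since $\chi(3/4)=9/16$, we get $w\leq3/4$, that is, $\frac{1-w}{5-6w}\leq\frac12$. Therefore
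$$
r\leq(1+5\eps)\frac w2\leq(1+5\eps)\,\alpha,\qquad\text{and so}\qquad\re\frac1\nu=-\frac\alpha r\leq-\frac1{1+5\eps}.
$$
This contradicts \eqref{slow}, and Theorem \ref{T4} is proved.\qed

\end{document}
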